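\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}

\title{Depth-Free TreeShap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values are the standard explanation for the predictions of a decision tree.
For a tree with $L$ leaves and depth $D$, Linear TreeShap computes them in $O(LD)$ arithmetic operations.
Recent quadrature methods remove the factor $D$ in experiments, but not in the worst case.
We remove it for every tree.
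Our deterministic algorithm returns the whole Shapley vector with Euclidean error at most $\eps$ times the largest absolute leaf value, in $O(L(\log\log(1/\eps))^2)$ operations.
At any fixed accuracy, an explanation therefore costs a constant number of passes over the tree, whatever its depth, weights or number of features.
We also prove that the number of nonscalar multiplications is optimal up to a constant when $\eps\le L^{-2}$ and $D\ge 2\log_2L$.
\end{abstract}

\section{Introduction}
Tree models are used in many decisions that have to be explained.
The usual explanation is the vector of Shapley values, which TreeShap \cite{lundberg} computes in polynomial time.
Each instance needs its own vector, so much work has gone into lowering the cost.
Yu, Xu, Bifet and Read \cite{linear} wrote the Shapley value as a sum over edges, with a polynomial of degree up to $D$ on each edge.
Their main theorem gives Linear TreeShap, which spends $O(D)$ operations per node.

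We show that the cost per node can be bounded in terms of the accuracy alone.
For an error tolerance $0\le\eps<1$, put
\begin{equation}\label{eq:kappa}
\kappa=2+\min\{D,\ \log_2(1/\eps)\},
\end{equation}
where $\log_2(1/0)=\infty$.
Our algorithm uses $O(L\log^2\kappa)$ operations (Theorem~\ref{thm:main}).
This is $O(L)$ for fixed $\eps$, which is optimal because the output can have $L-1$ entries.
It is $O(L(\log\log L)^2)$ for errors as small as $2^{-\mathrm{polylog}\,L}$.
For $\eps=0$ the answer is exact and the cost is $O(L\log^2D)$.
The exact case needs only standard fast polynomial arithmetic, and serves as a base case.
Our main contribution is the removal of $D$.

\subsection{Contrast with previous results}
Table~\ref{tab:results} gives the cost for one tree and one instance.
Ensembles and batches are handled one tree and one instance at a time.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
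\toprule
Algorithm & Time complexity & Guarantee\\
\midrule
TreeShap \cite{lundberg} & $O(LD^2)$ & exact\\
Fast TreeShap v2 \cite{yang} & $O(LD)$ after $O(L2^DD)$ setup & exact\\
Linear TreeShap \cite{linear}; also \cite{karczmarz,treegrad} & $O(LD)$ & exact\\
Quadrature-TreeSHAP, 8 nodes \cite{quadtree} & $O(L)$ & empirical for $D>16$\\
QuadraSHAP \cite{quadra} & $O(Ln)$, $n\le\lceil D/2\rceil$ set by the input & $\eps$ per feature\\
\midrule
Depth-Free TreeShap & $O(L(\log\log(1/\eps))^2)$ & $\eps$ in Euclidean norm\\
\bottomrule
\end{tabular}
\caption{Arithmetic operations needed to explain one instance.}
\label{tab:results}
\end{table}

Linear time was known for the Banzhaf value \cite{karczmarz}, and more generally for one gradient of the multilinear extension \cite{treegrad}.
The Shapley value is an integral of such gradients \cite{owen}.
The works closest to ours \cite{treegrad,quadtree,quadra} evaluate this integral by Gauss--Legendre quadrature, at the cost of one pass over the tree per quadrature node.
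Wettenstein, Mitchell and Yu \cite{quadtree} observe that eight nodes suffice on their benchmarks.
Mohammadi et al.\ \cite{quadra} certify a number of nodes for a prescribed error, and this number can grow with the depth.
In fact no fixed quadrature rule is accurate on all trees (Proposition~\ref{prop:noquad}).

We shrink the tree while raising the degree of approximation, so that high degrees are paid for on few nodes.
Several ingredients are borrowed.
The telescoping over repeated features is from \cite{linear}.
Contracting a tree by affine maps goes back to Brent \cite{brent} and to Miller and Reif \cite{millerreif}.
Gradients are obtained by the method of Baur and Strassen \cite{baur}.
Truncated local expansions underlie the fast multipole method \cite{fmm}, which Reif \cite{reif} used to evaluate polynomials approximately in nearly constant work per point.
The new part is an error analysis that loses no factor depending on the size of the tree.
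Our lower bound adapts Strassen's argument for symmetric functions \cite{strassen} to approximate outputs, through Ben-Or's theorem \cite{benor}.

\section{Methodology}

\subsection{Notation \& background}
A decision tree $T_f$ is a rooted full binary tree with $L\ge2$ leaves and depth $D<L$.
Each internal node tests a feature from $M=\{1,\dots,N\}$, and this feature labels its two outgoing edges.
A feature may be tested many times on a path.
Unused features have Shapley value zero and are discarded, so $N<L$.
Sibling edges have weights $w_e\in(0,1)$ that sum to $1$.
Leaf $v$ predicts $V_v$.
We write $P_u$ for the set of edges from the root to $u$, and $L(u)$ for the set of leaves below $u$.

Fix an instance $x$.
Let $s_e=1$ if $x$ satisfies the criterion of edge $e$, and $s_e=0$ otherwise.
Exactly one of two sibling edges has $s_e=1$.
As in \cite{lundberg,linear}, the prediction with active set $S\subseteq M$ and the Shapley value of feature $i$ are
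\[
f_S=\sum_{v}V_v\prod_{\substack{e\in P_v\\ \text{label in }S}}s_e\prod_{\substack{e\in P_v\\ \text{label not in }S}}w_e,
\qquad
\phi_i=\frac1N\sum_{S\subseteq M\setminus\{i\}}\binom{N-1}{|S|}^{-1}\bigl(f_{S\cup\{i\}}-f_S\bigr).
\]

\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{The Tree Shapley Value Problem with tolerance $\eps$}\\
\textbf{Input:} A decision tree $T_f$ and an instance $x$.\\
\textbf{Output:} A vector $\hat\phi\in\R^N$ with $\|\hat\phi-\phi\|_2\le\eps\max_v|V_v|$.}}

\medskip
By scaling we assume $\max_v|V_v|=1$.
Each $f_S$ is a convex combination of leaf values, so $|f_S|\le1$.
Following \cite{linear}, let $e^\uparrow$ be the nearest edge above $e$ with the same label, or $\bot$ if there is none.
Set $p_\bot=1$ and $p_e=p_{e^\uparrow}s_e/w_e$.
One depth-first traversal computes all $p_e$ in $O(L)$ time.

As in \cite{linear,quadra}, arithmetic on real numbers is exact and has unit cost.
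Constants that depend only on $L$, $D$ and $\eps$, such as roots of unity and integration weights, are tabulated in advance.
The tree is not preprocessed.
An operation is \emph{nonscalar} if it multiplies two input-dependent quantities or divides by one.
We use three standard facts.
\begin{enumerate}
\item[(F1)] Two polynomials of degree $O(n)$ can be multiplied in $O(n\log n)$ operations, $O(n)$ of them nonscalar \cite[Ch.~8]{mca}.
\item[(F2)] A polynomial of degree $O(n)$ can be reduced modulo each of several fixed monic polynomials of total degree $O(n)$ in $O(n\log^2n)$ operations overall \cite[Ch.~10]{mca}. Since the moduli are constants, none of the operations is nonscalar.
\item[(F3)] A straight-line program for a rational function can be turned, in linear time, into one for its gradient. The total and nonscalar operation counts grow by a constant factor, and no new divisors appear \cite{baur}.
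\end{enumerate}

\subsection{Transition functions and their properties}
\begin{definition}
Let $\y\in\C^N$ have coordinates with positive real part. The \emph{transition function} of an edge $e$ with label $j$ is
\[
\rho_e(\y)=\frac{w_e+s_ep_{e^\uparrow}y_j}{1+p_{e^\uparrow}y_j}=w_e\,\frac{1+p_ey_j}{1+p_{e^\uparrow}y_j}.
\]
Put $F(\y)=\sum_vV_v\prod_{e\in P_v}\rho_e(\y)$ and $\Lambda=\{\lambda\in\C^N:\|\lambda-\one\|_2<1/2\}$.
\end{definition}

\begin{proposition}\label{prop:rho}
Let $e,e'$ be sibling edges, in either order.
\begin{enumerate}
\item[(a)] $\rho_e+\rho_{e'}=1$.
\item[(b)] If $|\arg y_j|\le\pi/3$ for all $j$, then $|\rho_e|+\frac12|\rho_{e'}|\le1$.
\item[(c)] For real $y>0$, $\lambda\in\Lambda$ and every node $u$,
$\ \sum_{v\in L(u)}\prod_{e\in P_v\setminus P_u}|\rho_e(y\lambda)|\le2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Siblings have the same $e^\uparrow$, which gives (a).

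For (b), the two fractions share a denominator. One numerator is a positive number, and the other is a positive number plus a nonnegative multiple of $y_j$. So the angle between $\rho_e$ and $\rho_{e'}$ is at most $\pi/3$. Project the identity (a) onto the direction of $\rho_e$.

For (c), let $y_j=y\lambda_j$ and $\alpha_j=\arg\lambda_j$. On the path from $u$ to $v$, the factors with label $j$ telescope to a positive multiple of $(1+py_j)/(1+p'y_j)$ with $p,p'\ge0$. We have $|1+py_j|\le1+p|y_j|$ and $|1+p'y_j|\ge(1+p'|y_j|)\cos\alpha_j$. Hence the sum is at most $\prod_j(\cos\alpha_j)^{-1}$ times the same sum at the point $(|y_1|,\dots,|y_N|)$. The latter sum is $1$ by (a). Finally $|\sin\alpha_j|\le|\lambda_j-1|$, so
$\prod_j\cos^2\alpha_j\ge1-\|\lambda-\one\|_2^2\ge3/4$.
\end{proof}

We next express the Shapley vector through a single scalar function. Define $g=(g_1,\dots,g_N)$ by
\[
g_i(t)=\sum_{S\subseteq M\setminus\{i\}}t^{|S|}(1-t)^{N-1-|S|}\bigl(f_{S\cup\{i\}}-f_S\bigr).
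\]
The beta integral gives Owen's formula $\phi=\int_0^1g(t)\,dt$ \cite{owen}.

\begin{lemma}\label{lem:potential}
Each $g_i$ has degree less than $D$. For $y>0$ and $t=y/(1+y)$,
\begin{equation}\label{eq:grad}
\nabla_\lambda F(y\lambda)\big|_{\lambda=\one}=t(1-t)\,g(t).
\end{equation}
For $Y\ge1$, the function $\Psi(\lambda)=\int_{1/Y}^YF(y\lambda)\,dy/y$ satisfies $\|\nabla\Psi(\one)-\phi\|_2\le4/\sqrt Y$.
\end{lemma}
\begin{proof}
Put $t_j=y_j/(1+y_j)$. The factors with label $j$ on $P_v$ telescope to $(1-t_j)\prod w_e+t_j\prod s_e$, with products over the edges of $P_v$ labeled $j$. So for positive $\y$, $F(\y)$ is the mean of $f_S$ when each $j$ belongs to $S$ independently with probability $t_j$. This is a polynomial of degree at most $D$ in $(t_1,\dots,t_N)$, and its gradient at $(t,\dots,t)$ is $g(t)$. The degree bound follows, and the chain rule gives \eqref{eq:grad}.

When all $t_j=t$, the variables $\chi_i=(\one[i\in S]-t)/\sqrt{t(1-t)}$ are orthonormal, and $\mathbb E[f_S\chi_i]=\sqrt{t(1-t)}\,g_i(t)$. Bessel's inequality gives $\|g(t)\|_2\le(t(1-t))^{-1/2}$. Since $dy/y=dt/(t(1-t))$, the vector $\nabla\Psi(\one)$ is Owen's integral restricted to $1/Y\le y\le Y$. The omitted part has norm at most
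\[
\Bigl(\int_0^{1/Y}+\int_Y^\infty\Bigr)\frac{dy}{\sqrt y\,(1+y)}\le\frac4{\sqrt Y}.\qedhere
\]
\end{proof}

\subsection{Summary maps and their relation to Shapley value}
By Lemma~\ref{lem:potential} and Cauchy's estimate, it is enough to approximate $F(y\lambda)$ uniformly over $\lambda\in\Lambda$.
To do so we summarize parts of the tree by affine maps.
Throughout this subsection, $|\arg y_j|\le\pi/3$ for all $j$. In particular $|\rho_e|\le1$.

\begin{definition}
A \emph{summary tree} is a full binary tree with the following data. Each internal node $u$ is an internal node of $T_f$ and keeps its two transition functions $\rho',\rho''$, one for each of its children $u',u''$ in the summary tree. Each node has a \emph{summary map} $h_u(X)=A_uX+B_u$ with $|A_u|\le1$, and $A_u=0$ at the leaves.

The \emph{value} and the \emph{mass} of a leaf are $\val(u)=B_u$ and $\mu(u)=1$. For an internal node they are
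\begin{align*}
\val(u)&=h_u\bigl(\rho'\val(u')+\rho''\val(u'')\bigr),\\
\mu(u)&=1-|A_u|+|A_u|\bigl(|\rho'|\mu(u')+|\rho''|\mu(u'')\bigr).
\end{align*}
The tree is \emph{$K$-bounded} if $|B_u|\le K(1-|A_u|)$ for every node $u$.
\end{definition}

Being $K$-bounded means that each $h_u$ sends the disc $|X|\le K$ into itself. The property persists when $K$ increases.
All masses are at least $1$, because $|\rho'|+|\rho''|\ge1$.

The tree $T_f$ is a $1$-bounded summary tree, with identity maps at internal nodes and constants $V_v$ at leaves.
Its root has value $F(\y)$.
Its masses are the sums appearing in Proposition~\ref{prop:rho}(c), and $|\val(u)|\le\mu(u)\le|L(u)|$.

We use two operations on summary trees. The first one, contraction, is exact.
Let $U$ be a set of internal nodes that contains the root and is closed under taking parents.
Call $u\in U$ a \emph{link} if exactly one child, say $u'$, lies in $U$. For $u\in U$ put
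\[
\tilde h_u(X)=\begin{cases}
h_u\bigl(\rho'X+\rho''\val(u'')\bigr)&\text{if $u$ is a link},\\
h_u(X)&\text{if both children are in $U$},\\
\val(u)&\text{if no child is in $U$}.
\end{cases}
\]
The set $U$ splits into maximal downward paths $u_1,\dots,u_m$ in which every node but the last is a link.
The \emph{contraction to $U$} replaces each such path by the node $u_m$ with the map $\tilde h_{u_1}\circ\dots\circ\tilde h_{u_m}$, and deletes the nodes outside $U$.

\begin{lemma}\label{lem:contract}
Suppose a summary tree is $K$-bounded and $|\val(u)|\le K$ for all $u\notin U$. Then its contraction to $U$ is $2K$-bounded. The node replacing $u_1,\dots,u_m$ has value $\val(u_1)$ and mass at most $\mu(u_1)$.
\end{lemma}
\begin{proof}
If $|X|\le2K$ and $|X''|\le K$, then $|\rho'X+\rho''X''|\le2K$ by Proposition~\ref{prop:rho}(b). So every $\tilde h_u$ sends the disc of radius $2K$ into itself, and so do their compositions. The claim about values follows by induction from the leaves.

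For the masses let $\nu=\mu-1\ge0$, so that $\nu(u)=|A_u|(|\rho'|\mu(u')+|\rho''|\mu(u'')-1)$. At a link this gives $\nu(u)\ge|A_u\rho'|\,\nu(u')$. Hence $\nu(u_1)\ge|a|\,\nu(u_m)$, where $a$ is the slope of $\tilde h_{u_1}\circ\dots\circ\tilde h_{u_{m-1}}$. If the new node is a leaf, its mass is $1\le\mu(u_1)$. Otherwise its slope is $aA_{u_m}$. By induction its children have masses no larger than those of the old children of $u_m$. Its own mass is therefore at most $1+|a|\,\nu(u_m)\le\mu(u_1)$.
\end{proof}

The second operation replaces each map by a Taylor polynomial.
An absolute error bound would not be enough, since such errors add up along a long path.
We bound the error relative to $1-|A|$, which plays the role of the probability of leaving the path at that node.

\begin{lemma}\label{lem:truncate}
Let $A,B$ be holomorphic on $|z|<R$ and satisfy $|B|\le K(1-|A|)$ there, with $K>0$. Let $\hat A,\hat B$ be their Taylor polynomials of degree less than $n$, where $n\ge1$. For $0<\gamma<1$ put $\theta=8\gamma^{-2}e^{-\gamma n}$. Then on $|z|\le(1-\gamma)R$,
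\[
|A-\hat A|+|B-\hat B|/K\le\theta\,(1-|A|).
\]
If $\theta\le1/3$, then also $|\hat B|\le2K(1-|\hat A|)$ on that disc.
\end{lemma}
\begin{proof}
Rescale so that $R=1$, and fix $z$ with $|z|\le1-\gamma$. Choose $\sigma$ with $|\sigma|=1$ and $\sigma A(z)=|A(z)|$. For $|\omega|=1$ let $P=1-\sigma A-\omega B/K$. Then $\re P\ge0$ on the unit disc, and $\re P(z)\le2(1-|A(z)|)$.

Harnack's inequality gives $\re P(0)\le(2/\gamma)\re P(z)$. By Carath\'eodory's inequality, each nonconstant Taylor coefficient of $P$ has modulus at most $2\re P(0)\le8\gamma^{-1}(1-|A(z)|)$. Summing the terms of degree at least $n$ gives
\[
\bigl|\sigma(A-\hat A)(z)+\omega(B-\hat B)(z)/K\bigr|\le8\gamma^{-2}(1-\gamma)^n\,(1-|A(z)|).
\]
Choosing $\omega$ to align the two summands proves the first claim. It implies $|\hat B|\le(1+\theta)K(1-|A|)$ and $1-|\hat A|\ge(1-\theta)(1-|A|)$, which give the second.
\end{proof}

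Errors of this form do not accumulate with the depth.

\begin{lemma}\label{lem:perturb}
Consider a summary tree with $|\val(u)|\le3$ and $\mu(u)\le3$ at all nodes. Form a second summary tree by changing only the maps, so that
\[
|A_u-\hat A_u|+|B_u-\hat B_u|\le\delta\,(1-|A_u|)\quad\text{for all }u,
\]
where $\delta\le1/24$. Then the value and the mass of each node $u$ change by at most $8\delta\mu(u)\le24\delta$.
\end{lemma}
\begin{proof}
We use induction from the leaves, where the claim is clear. At an internal node $u$ write
\[
X=\rho'\val(u')+\rho''\val(u''),\qquad Z=|\rho'|\mu(u')+|\rho''|\mu(u''),
\]
and use hats for the second tree. By induction, $|\hat X-X|$ and $|\hat Z-Z|$ are at most $8\delta Z$. Also, the new values and masses of the children have modulus at most $4$, so $|\hat X|\le8$ and $|\hat Z-1|\le8$. Now
\begin{align*}
\widehat{\val}(u)-\val(u)&=(\hat B_u-B_u)+(\hat A_u-A_u)\hat X+A_u(\hat X-X),\\
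\hat\mu(u)-\mu(u)&=(|\hat A_u|-|A_u|)(\hat Z-1)+|A_u|(\hat Z-Z).
\end{align*}
Both have modulus at most $8\delta(1-|A_u|)+8\delta|A_u|Z=8\delta\mu(u)$.
\end{proof}

\subsection{Computations}\label{sec:comp}
We now alternate the two operations. Let $0<\eps<1$ and set
\[
b=\lceil\log_2(2/\eps)\rceil,\qquad k=b^3,\qquad J=\lceil\log_{5/4}(64/\eps^2)\rceil=O(b),\qquad\eta=\frac{\eps}{96J}.
\]
In this subsection we assume $D>k$. For each round $r\ge0$ set
\[
R_r=\frac12+\frac1{r+2},\qquad\gamma_r=R_r-R_{r+1},\qquad K_r=2k\cdot4^r,\qquad
n_r=\Bigl\lceil\frac1{\gamma_r}\ln\frac{8\cdot2^rK_r}{\gamma_r^2\,\eta}\Bigr\rceil .
\]
Since $1/\gamma_r=(r+2)(r+3)$, we have $n_r=O((r+1)^3b)$.

Let $c_m=(5/4)^m$. For each integer $m$ with $-J\le m<J$, substitute
\begin{equation}\label{eq:chart}
\y=c_m(1+z/2)\,\lambda,\qquad|z|<1,\quad\lambda\in\Lambda.
\end{equation}
Both $1+z/2$ and $\lambda_j$ have argument in $[-\pi/6,\pi/6]$, so the previous subsection applies.
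Call a node of $T_f$ \emph{big} if it has more than $k$ leaves below it. The root is big because $L>D>k$.
For each $m$ we build the following sequence of trees.
\begin{itemize}
\item $T_0$ is the contraction of $T_f$ to its big nodes.
\item $\hat T_r$ is $T_r$ with every $A_u$ and $B_u$ replaced by its Taylor polynomial in $z$ of degree less than $n_r$. The transition functions are not changed.
\item If $\hat T_r$ is a single leaf, we stop and call its value $\hat F_m(z,\lambda)$. Otherwise $T_{r+1}$ is the contraction of $\hat T_r$ to the set of all its internal nodes.
\end{itemize}
The leaves of $T_0$ are roots of disjoint subtrees of $T_f$, each with more than $k$ leaves. Each leaf of $T_{r+1}$ is the parent of two leaves of $\hat T_r$. Thus
\begin{equation}\label{eq:size}
T_r\text{ has at most }L/(2^rk)\text{ leaves},
\end{equation}
and the process stops. All maps are holomorphic in $(z,\lambda)$ on the domain \eqref{eq:chart}.

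\begin{proposition}\label{prop:uniform}
For real $z\in[0,1/2]$ and all $\lambda\in\Lambda$,
\[
\bigl|\hat F_m(z,\lambda)-F\bigl(c_m(1+z/2)\lambda\bigr)\bigr|\le48\eta .
\]
\end{proposition}
\begin{proof}
Fix $\lambda$. We first show by induction that $T_r$ is $K_r$-bounded for all complex $|z|<R_r$.
For $r=0$ this follows from Lemma~\ref{lem:contract} with $K=k$, since a node that is not big has $|\val(u)|\le|L(u)|\le k$.

Assume the claim for $r$. Apply Lemma~\ref{lem:truncate} with $R_r,K_r,\gamma_r,n_r$. The choice of $n_r$ gives $\theta\le2^{-r}\eta/K_r\le1/3$. Also $R_{r+1}\le(1-\gamma_r)R_r$, because $R_r\le1$. So for $|z|<R_{r+1}$ the tree $\hat T_r$ is $2K_r$-bounded, and every node satisfies
\begin{equation}\label{eq:local}
|A_u-\hat A_u|+|B_u-\hat B_u|\le2^{-r}\eta\,(1-|A_u|).
\end{equation}
The leaves of $\hat T_r$ have values of modulus at most $2K_r$. By Lemma~\ref{lem:contract}, $T_{r+1}$ is $4K_r$-bounded, which completes the induction.

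Now fix a real $z\in[0,1/2]$. It lies in all of these discs. By Proposition~\ref{prop:rho}(c), all values and masses in $T_f$ have modulus at most $2$. A contraction preserves the value of the root, and does not increase the largest modulus of a value or a mass. As long as this largest modulus is at most $3$, Lemma~\ref{lem:perturb} and \eqref{eq:local} show that truncation in round $r$ changes each value and mass by at most $24\cdot2^{-r}\eta$. These changes sum to at most $48\eta\le1$. So the bound $3$ holds in every round, and the value of the root changes by at most $48\eta$ in total.
\end{proof}

\begin{theorem}\label{thm:accuracy}
The function
\[
\hat\Psi(\lambda)=\sum_{m=-J}^{J-1}\int_0^{1/2}\hat F_m(z,\lambda)\,\frac{dz}{2+z}
\]
satisfies $\|\nabla\hat\Psi(\one)-\phi\|_2\le\eps$.
\end{theorem}
\begin{proof}
Take $Y=(5/4)^J\ge64/\eps^2$ in Lemma~\ref{lem:potential}, so that $\|\nabla\Psi(\one)-\phi\|_2\le\eps/2$.
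The substitution $y=c_m(1+z/2)$ maps $[0,1/2]$ onto $[c_m,c_{m+1}]$, with $dy/y=dz/(2+z)$.
These intervals tile $[1/Y,Y]$. By Proposition~\ref{prop:uniform},
\[
|\hat\Psi-\Psi|\le48\eta\cdot2J\ln(5/4)\le24\eta J=\eps/4\qquad\text{on }\Lambda.
\]
For a unit vector $\xi$, the function $\tau\mapsto(\hat\Psi-\Psi)(\one+\tau\xi)$ is holomorphic on $|\tau|<1/2$. By Cauchy's estimate, its derivative at $0$ has modulus at most $\eps/2$. As $\xi$ is arbitrary, $\|\nabla\hat\Psi(\one)-\nabla\Psi(\one)\|_2\le\eps/2$.
\end{proof}

\subsection{Depth-Free TreeShap and complexity analysis}
It remains to compute $T_0$ quickly.
A \emph{piece} is a subtree of $T_f$ in which at most one smaller subtree has been replaced by a \emph{hole}.
Its size is the number of internal nodes it retains.
The value at its root is an affine function $AX+B$ of the value $X$ placed in the hole, with $A=0$ if there is no hole.

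\begin{lemma}\label{lem:pieces}
Let $1\le k<L$ be any integer, and let $T_0$ be the contraction of $T_f$ to the nodes with more than $k$ leaves below them. The maps of $T_0$ are compositions of the maps of $O(L/k)$ pieces in total. At $\y=y\lambda$, each of these pieces has a map
\[
X\mapsto\bigl(\alpha(y)X+\beta(y)\bigr)/d(y),
\]
where $\alpha,\beta,d$ are polynomials of degree less than $2k$, and $d(y)\ne0$ for $y>0$ and $\lambda\in\Lambda$. All their coefficients can be computed in $O(L\log^2(k+1))$ operations, $O(L\log(k+1))$ of them nonscalar.
\end{lemma}
\begin{proof}
A link together with its deleted subtree has at most $k$ internal nodes. Along each contracted path, group consecutive links, and close a group as soon as its size reaches $k$. Each group is a piece of size less than $2k$, and at most $L/k$ groups are closed. Each path contributes at most two more pieces: an unfinished group, and the subtree of its last node if that node becomes a leaf. Both have size less than $2k$. There are fewer than $2L/k$ paths, as $T_0$ has at most $L/k$ leaves.

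For a piece of size $n$, let $d$ be the product, over its internal nodes, of the common denominator of the two transition functions. Each factor has the form $1+p\lambda_jy$ with $p\ge0$, so it does not vanish. Putting one piece into the hole of another corresponds to
\[
(\alpha,\beta,d)\circ(\alpha',\beta',d')=(\alpha\alpha',\ \alpha\beta'+\beta d',\ dd').
\]
Joining two pieces under a node, when at most one has a hole, likewise takes $O(1)$ sums and products. In both cases the degrees are at most the size of the resulting piece.

We compute the triple recursively. A piece of size $0$ is a constant or the identity. If a piece of size $n\ge1$ has no hole, remove the lowest node whose subtree has more than $n/2$ internal nodes. This leaves three pieces of size at most $n/2$. If it has a hole, remove the lowest such node on the path to the hole, counting only nodes of the piece. This leaves two pieces of size at most $n/2$ and one piece without a hole, which we split as before if its size is positive. The recursion has $O(\log(n+1))$ levels, and the sizes on each level sum to at most $n$. By (F1), a level costs $O(n\log(n+1))$ operations, $O(n)$ of them nonscalar.
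\end{proof}

\begin{figure}[h]
\centering
\fbox{\parbox{0.93\textwidth}{
\textsc{DepthFreeTreeShap}$(x,T_f,\eps)$, for $\eps>0$ and $D>k=b^3$:
\begin{enumerate}
\item Compute all $p_e$. Set $\lambda=\one$ and record the operations of steps 2--5.
\item Compute $(\alpha,\beta,d)$ for every piece.
\item Expand the pieces around all the points $c_m$, and compose them to obtain each $\hat T_0$.
\item For each $m$, compute $\hat T_1,\hat T_2,\dots$ until one leaf $\hat F_m$ remains.
\item Integrate the polynomials $\hat F_m$ to obtain $\hat\Psi$.
\item Differentiate the record in reverse, and return $\nabla\hat\Psi(\one)$.
\end{enumerate}}}
\caption{The algorithm on deep trees. Shallow trees are solved exactly.}
\label{alg:main}
\end{figure}

\begin{theorem}[Main]\label{thm:main}
For every $0\le\eps<1$, a deterministic algorithm solves the Tree Shapley Value Problem with tolerance $\eps$ in $O(L\log^2\kappa)$ operations, of which $O(L\log\kappa)$ are nonscalar. Here $\kappa$ is given by \eqref{eq:kappa}, and the constants are absolute. In particular, for $0<\eps\le1/4$,
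\[
O\bigl(L\,(\log\log(1/\eps))^2\bigr)
\]
operations suffice for all trees with $L$ leaves.
\end{theorem}
\begin{proof}
In each of two cases, we give a straight-line program for a scalar function of $\lambda$ whose gradient at $\one$ is a valid output. The theorem then follows from (F3). The tree traversals that lay out the program fit within the same time bound.

\emph{Case 1: $\eps=0$ or $D\le b^3$.} Here $D\le\kappa^3$. Take distinct points $t_1,\dots,t_D\in(0,1)$, and weights $\omega_m$ that integrate every polynomial of degree less than $D$ exactly on $[0,1]$. By Lemma~\ref{lem:potential}, $\phi$ is exactly the gradient at $\one$ of
\[
\sum_{m=1}^D\frac{\omega_m}{t_m(1-t_m)}\,F\Bigl(\frac{t_m}{1-t_m}\,\lambda\Bigr).
\]
Apply Lemma~\ref{lem:pieces} with $k=D$. By (F2), evaluating the triple of one piece at all $D$ points costs $O(D\log^2(D+1))$ operations, none of them nonscalar. At each point, composing the pieces and evaluating $T_0$ costs $O(L/D)$. The totals are as claimed.

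\emph{Case 2: $\eps>0$ and $D>b^3$.} Here $k=b^3\le\kappa^3$. We run the algorithm in Figure~\ref{alg:main}, which is correct by Theorem~\ref{thm:accuracy}. Lemma~\ref{lem:pieces} bounds the cost of step 2.

In step 3, reduce the triple of each piece modulo $(y-c_m)^{n_0}$ for all $m$. The moduli have total degree $2Jn_0=O(b^2)$. By (F2) this takes $O(k\log^2k)$ operations per piece, none of them nonscalar. Then substitute $y=c_m(1+z/2)$, divide by $d$, and compose, all modulo $z^{n_0}$. The division is valid because $d(c_m)\ne0$. With schoolbook arithmetic this costs $O(Jn_0^2)=O(k)$ per piece. There are $O(L/k)$ pieces.

In step 4, contracting $\hat T_r$ takes $O(1)$ sums and products per node. They are applied to the coefficients of its maps and to transition functions, which are quotients of linear polynomials in $z$. Performing them on power series modulo $z^{n_{r+1}}$ gives exactly $\hat T_{r+1}$, at a cost of $O(n_{r+1}^2)$ per node. In step 5, each integral is an inner product with the constants $\int_0^{1/2}z^i\,dz/(2+z)$. By \eqref{eq:size}, the two steps together cost
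\[
O\Bigl(J\sum_{r\ge0}\frac{L}{2^rk}\,n_{r+1}^2\Bigr)
=O\Bigl(\frac{Lb^3}{k}\sum_{r\ge0}\frac{(r+2)^6}{2^r}\Bigr)=O(L).
\]
The total is $O(L\log^2k)$, with $O(L\log k)$ nonscalar operations.
\end{proof}

\paragraph{Remark}
The Euclidean bound gives error at most $\eps$ for every feature. Running the algorithm with $\eps/\sqrt N$ bounds the sum of the absolute errors by $\eps$, in $O(L(\log\log(N/\eps))^2)$ operations.
Our result is asymptotic. We have not implemented the algorithm, tuned its constants or analyzed floating-point rounding. The record takes $O(L\log^2\kappa)$ memory, which can exceed the $O(D^2+N)$ of Linear TreeShap.

\section{Lower bounds}
We first show that fixing a quadrature rule cannot give a guarantee independent of the depth.

\begin{proposition}\label{prop:noquad}
For any nodes $t_1,\dots,t_n\in[0,1]$ and real weights $\omega_1,\dots,\omega_n$, there are a tree with leaf values in $[0,1]$ and an instance for which $|\phi_1-\sum_m\omega_mg_1(t_m)|>1/2$.
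\end{proposition}
\begin{proof}
Choose a continuous $G:[0,1]\to[0,1]$ that vanishes at all $t_m$ and has integral above $3/4$. Take the complete tree on $d+1$ binary features, and let $x=(1,\dots,1)$. Give weight $w$ to each edge that $x$ satisfies. The leaf with pattern $\xi\in\{0,1\}^{d+1}$ predicts $\xi_1G((\xi_2+\dots+\xi_{d+1})/d)$.

As $w\to0$, $f_S$ tends to $\one[1\in S]\,G(|S\setminus\{1\}|/d)$. So $g_1$ tends uniformly to the $d$th Bernstein polynomial of $G$. That polynomial tends uniformly to $G$ as $d\to\infty$. Take $d$ large and then $w$ small.
\end{proof}

Next we show that the nonscalar count in Theorem~\ref{thm:main} is tight at high accuracy.
The model is the algebraic computation tree, with the weights and leaf values as real inputs.
Its \emph{cost} is the largest number of nonscalar operations and comparisons made on any input.
Additions and multiplications by constants are free. Our algorithm has cost $O(L\log\kappa)$.
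Ben-Or's theorem \cite{benor}, \cite[Ch.~11]{bcs} states that a subset of $\R^n$ that can be decided at cost $\tau$ has at most $2^{O(\tau+n)}$ connected components.

\begin{theorem}\label{thm:lower}
Let $L$ be sufficiently large, $2\log_2L\le D<L$ and $0\le\eps\le L^{-2}$. Solving the problem with tolerance $\eps$ on all trees with at most $L$ leaves and depth at most $D$ requires cost $\Omega(L\log\kappa)$. In particular, at $\eps=L^{-2}$ the optimal cost is $\Theta(L\log\log L)$ for every such $D$.
\end{theorem}
\begin{proof}
\emph{The tree.} Note that $\kappa\ge2\log_2L$ is large. Let $q=\lfloor\sqrt\kappa\rfloor$ and $Q=2q+2$. Let $d$ be the largest integer with $2^d(2q+1)<L$.

The root tests a special feature $0$ and sends $x$ to a leaf with value $0$. Its other edge leads to a complete tree of depth $d$ that tests only feature $0$. All these edges have weight $1/2$. At each of the $2^d$ ends we attach a \emph{block}, which is a path of $2q$ nodes, each testing a new feature. The instance satisfies all edges along this path. Their weights are $q$ variables $a_1,\dots,a_q$, private to the block, followed by the constants $a_i^*=i/(q+1)$ for $1\le i\le q$. The path ends in a leaf with value $1$, and all other leaves have value $0$.

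This tree has at most $L$ leaves and depth $d+1+2q\le D$. It has $n=2^dq\ge L/6$ variables.

Call the last $q$ features of a block its \emph{probes}. Write
\[
\ell_c(t)=t+(1-t)c,\qquad\Pi_a=\prod_j\ell_{a_j},\qquad E_i=\prod_{j\ne i}\ell_{a_j^*}.
\]
By Owen's formula, the Shapley value of probe $i$ is
\begin{equation}\label{eq:probe}
\varphi_i(a)=2^{-d-1}(1-a_i^*)\int_0^1(1-t)\,\Pi_a(t)E_i(t)\,dt .
\end{equation}
It depends only on the variables of its own block, and is symmetric in them.

\emph{The probes locate the weights.} Suppose that $|\varphi_i(a)-\varphi_i(a^*)|\le2\eps$ for all probes of a block. We claim that $a$ is at distance less than $1/Q$, in every coordinate, from a permutation of $a^*$.

Let $t_i=-a_i^*/(1-a_i^*)\in[-q,0)$, so that $\ell_c(t_i)=(c-a_i^*)/(1-a_i^*)$. Then $E_j(t_i)\ne0$ exactly when $j=i$, so the $E_i$ form a basis of the polynomials of degree less than $q$. The polynomial $H=\Pi_a-\Pi_{a^*}$ vanishes at $1$. Hence $H=(1-t)\sum_i\beta_iE_i$ for some reals $\beta_i$. Evaluating at $t_i$ gives
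\[
(1-a_i^*)^qH(t_i)=\prod_j(a_j-a_i^*)=\beta_i\prod_{j\ne i}(a_j^*-a_i^*),
\]
and therefore
\begin{equation}\label{eq:beta}
\prod_j|a_j-a_i^*|\le|\beta_i|\le(q+1)^{q-1}|H(t_i)|.
\end{equation}
The Legendre polynomial of degree $j$ has modulus at most $(2|\xi|)^j$ at real $\xi$ with $|\xi|\ge1$. Expand $H$ in the orthonormal Legendre basis of $L^2[0,1]$. The Cauchy--Schwarz inequality then gives $|H(t_i)|\le(q+1)(4q+2)^q\|H\|$, where $\|H\|$ is the $L^2[0,1]$ norm. So $\beta=\max_i|\beta_i|$ satisfies $\beta\le Q^{2q}\|H\|$. On the other hand, \eqref{eq:probe} gives
\[
\|H\|^2=\sum_i\beta_i\int_0^1(1-t)HE_i\,dt\le q\beta\,(q+1)\,2^{d+1}\cdot2\eps\le\beta LQ\eps .
\]
Together these yield $\beta\le Q^{4q+1}L\eps\le Q^{4q+1}\sqrt\eps<Q^{-q}$. The last step uses
\[
(10q+2)\log_2Q<\kappa-2\le\log_2(1/\eps),
\]
which holds for large $\kappa$. By \eqref{eq:beta}, each of the $q$ disjoint intervals $(a_i^*-1/Q,\,a_i^*+1/Q)$ contains some $a_j$. This proves the claim.

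\emph{Counting components.} Take an algorithm of cost $\tau$. Let $W\subseteq(0,1)^n$ be the set of inputs on which, in every block, its output for each probe $i$ is within $\eps$ of the constant $\varphi_i(a^*)$. Membership in $W$ can be decided at cost $\tau+O(n)$.

By symmetry, $W$ contains the $(q!)^{2^d}$ points at which every block is a permutation of $a^*$. By the claim, $W$ lies in the union of the disjoint open boxes of radius $1/Q$ around these points. So $W$ has at least $(q!)^{2^d}=2^{\Omega(n\log q)}$ components. Ben-Or's theorem gives $\tau=\Omega(n\log q)-O(n)=\Omega(L\log\kappa)$.
\end{proof}

When additions are counted as well, a factor $\log\kappa$ remains between the upper and lower bounds.

\end{document}
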